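# Ghosts in Deep and Weight-Constrained Networks: Structure and Localization of the Null Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A *ghost* is a parameter distribution that contributes nothing to the output of an infinitely wide network. Sonoda, Ishikawa and Ikeda proved that ghosts are ridgelet series, provided the network has one hidden layer and its weights range over the whole space with Lebesgue measure. We remove both restrictions. Our structure theorem covers superpositions of networks of any depth, with bounded, Gaussian, sparse or orthogonal first-layer weights. Every solution of the network equation is uniquely the sum of a minimum-norm solution, a ridgelet series that respects the weight constraint term by term, and a ghost independent of the activation. The last term is absent for one hidden layer, and for fully connected deep networks it is generated by John's differential operators. We also classify the parameter domains with bounded weights on which a ridgelet structure theorem holds, and find the exact limit to the decay of ghosts in the bias.

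## 1 Introduction

A wide network has many parameter settings that compute the same function, and training selects one of them. To compare these settings, one first needs to know what they are. The integral representation makes this a linear problem. A network becomes the image $S[\gamma]$ of a parameter distribution $\gamma$, and the redundancy becomes the null space $\ker S$.

For one hidden layer, the ridgelet transform $R$ solves $S[\gamma]=f$ (Murata, 1996; Candès, 1998; Sonoda and Murata, 2017). Sonoda et al. (2021a, Theorem 10) described all solutions: each is the minimum-norm solution plus a series $\sum_i c_iR[e_i;\rho_i]$ in which every $\rho_i$ is orthogonal to the activation. Their revision (Sonoda et al., 2026a) rebuilds the underlying Hilbert spaces and gives the strongest form of this theorem that we know. Both versions concern the neuron $\sigma(a\cdot x-b)$ with Lebesgue measure on all weights $a$. The homogeneity of this measure makes the parameter space a tensor product, and the proof rests on that fact.

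A norm bound or a Gaussian prior destroys the tensor product. For a deep network some such prior is needed, because Lebesgue measure on weight matrices has infinite marginals. Earlier work in these directions has other aims. Particular solutions are known for matrix weights and deep features (Sonoda et al., 2024, 2025) and for other homogeneous priors (Sonoda et al., 2026b). Sonoda et al. (2021b) study the regularized solution. Unser (2023) and Parhi and Unser (2024) study the null space and invertibility of back-projection operators, whose weights are normalized.

This study determines the whole null space without the tensor product. We decompose the problem over the input frequency and assemble bases of the resulting fibers, which now vary, into a basis of ridgelet transforms.

### 1.1 Contributions of this study

**Structure theorem (Theorem 1).** We give the general solution of $S[\gamma]=f$, with unique coefficients, for any depth, any regular prior on the first-layer weights, and tempered activations. The theorem of Sonoda et al. (2026a) is the case of one hidden layer and Lebesgue measure.

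**A second kind of ghost (Lemma 4).** In fully connected deep networks, ridgelet series miss an infinite-dimensional part of the null space. We show that this part is exactly the closed range of an explicit second-order differential operator.

**Classification of parameter domains (Theorem 2).** Among measurable domains with bounded weights, the ridgelet description for one hidden layer holds exactly on the sets $U\times\mathbb R$ with $U$ radially open.

**Sharp localization in the bias (Theorem 3).** With bounded weights, the basis can be given bias decay $e^{-V(|b|)}$ when $\int_1^\infty V(r)r^{-2}dr<\infty$. When the integral diverges, a generic shallow network has no ghost density with that decay.

## 2 Preliminaries

This section sets up the operator $S$, its Fourier expression, and the ridgelet transform relative to a prior. All proofs are in Appendix A.

**Notations.** We write $\langle z\rangle=(1+|z|^2)^{1/2}$. The Fourier transforms in the input $x\in\mathbb R^m$ and the bias $b\in\mathbb R^k$ are
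$$\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx,\qquad \gamma^\sharp(\omega)=\int\gamma(b)e^{-ib\cdot\omega}db .$$
The operator $\langle\partial\rangle^t$ is defined by $\langle\partial\rangle^t\phi^\sharp=(\langle\cdot\rangle^t\phi)^\sharp$. In weighted norms, $0/0=0$ and $c/0=\infty$ for $c>0$.

### 2.1 Integral representation

A network whose first layer has $k$ units has the form $x\mapsto\sigma(Ax-b;\eta)$. Here $A\in\mathbb R^{k\times m}$, $b\in\mathbb R^k$, and $\eta$ collects the parameters of all later layers. Fix a Borel probability measure $\nu'$ for $\eta$ and put $E=L^2(\nu')$, with norm $|\cdot|$ and bilinear product $u\cdot v=\int uv\,d\nu'$. We regard $\sigma$ as an $E$-valued function on $\mathbb R^k$ and still call it the activation.

**Definition 1** (Integral representation). Let $\nu$ be a Borel measure on $\mathbb R^{k\times m}$, called the *prior*. For an $E$-valued parameter distribution $\gamma$, put
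$$S[\gamma](x)=\int\gamma(A,b)\cdot\sigma(Ax-b)\,db\,\nu(dA). \tag{1}$$

The classical model has $k=1$, $E=\mathbb C$ and $\nu=da$. In general, (1) is a continuous superposition of entire deep networks.

**Class of priors.** Put $\Phi(A,\omega)=(A^\top\omega,\omega)$.

**Definition 2** (Regular prior). Suppose that the image of $\nu\otimes d\omega$ under $\Phi$ has an a.e. finite Lebesgue density $W(\xi,\omega)$. Let $\Omega_\xi$ be the largest open subset of $\mathbb R^k$ on which $1/W(\xi,\cdot)$ is locally integrable. We call $\nu$ *regular* if, for a.e. $\xi$, the function $W(\xi,\cdot)$ vanishes a.e. outside $\Omega_\xi$.

The last requirement is Hamza's condition from the theory of Dirichlet forms (Fukushima et al., 2011, §3.1). It holds whenever $W$ is lower semicontinuous on an open set of full measure. The following priors are therefore regular.

- **Densities.** Let $\nu=w\,dA$ with $w$ finite and lower semicontinuous, and also integrable if $k\ge2$. Then $W=|\omega|^{-m}\int_{\{A^\top\omega=\xi\}}w$, which is lower semicontinuous for $\omega\ne0$ by Fatou's lemma. This covers every bounded open set of weights. For $k=1$ it reads $W=|\omega|^{-m}w(\xi/\omega)$.
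- **Structured Gaussian weights.** Let $\nu$ be standard Gaussian on a linear space of matrices on which $A\mapsto A^\top\omega$ is onto $\mathbb R^m$ for some $\omega$. Then $W(\cdot,\omega)$ is a nondegenerate Gaussian density for $\omega$ outside a proper algebraic set. Examples are circulant matrices and sparsity patterns with no empty column.
- **Orthogonal weights.** For $k>m$, the uniform law on $\{A^\top A=I\}$ has $W=c|\omega|^{-m}(1-|\xi|^2/|\omega|^2)^{(k-m-2)/2}$ on $|\xi|<|\omega|$, and $W=0$ elsewhere.

Throughout §§2–3, $\nu$ is regular.

### 2.2 Fourier expression

Let $\mathcal W$ be the space of $E$-valued functions with $\|u\|_{\mathcal W}^2=(2\pi)^{-k}\int|u|^2W^{-1}d\xi d\omega<\infty$. By Plancherel's formula,
$$(T^*u)^\sharp=(u/W)\circ\Phi \tag{2}$$
defines an isometry $T^*:\mathcal W\to L^2(\nu\otimes db;E)$. Its adjoint $T$ sends $\gamma$ to the density of the image of $\gamma^\sharp\,\nu\otimes d\omega$ under $\Phi$. For $k=1$ and $\nu=da$, this is $T\gamma=|\omega|^{-m}\gamma^\sharp(\xi/\omega,\omega)$, the change of variables of Sonoda et al. (2021a).

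**Class of activations.** The activation enters through the functional
$$L[h]=(2\pi)^{m-k}\int h(\omega)\cdot\sigma^\sharp(\omega)\,d\omega .$$
We treat two regimes together, indexed by $\lambda\in\{0,1\}$.

*Graph regime* ($\lambda=1$). Here $\sigma\in\langle\cdot\rangle^tH^s(\mathbb R^k;E)$ for some $s\in\mathbb R$ and $t\ge0$. The functional $L$ is the distributional pairing on the space $Q$ with norm
$$\|h\|_Q^2=(2\pi)^{-m}\int|\langle\partial\rangle^th|^2\langle\omega\rangle^{-2s}d\omega .$$
This follows Sonoda et al. (2026a), and it includes every scalar tempered distribution. It also includes ReLU networks of any depth when $\nu'$ has all moments. Indeed $|\sigma(z)|\le C\langle z\rangle$ in that case, so $s=0$ and $t>1+k/2$ suffice.

*Plain regime* ($\lambda=0$). Here $\sigma$ is tempered, $\sigma^\sharp$ is a locally integrable function off the origin, and $\int|\sigma^\sharp|^2W(\xi,\omega)d\omega<\infty$ for a.e. $\xi$. The functional $L$ is a Lebesgue integral over $\omega\ne0$. For $k=1$, with a Gaussian prior or Lebesgue measure on a bounded set, this includes ReLU, tanh and the step function.

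**Class $\mathcal G$ of parameter distributions.** Let $\mathcal H_\xi$ be the closure of $C_c^\infty(\Omega_\xi;E)$ in the norm
$$\|h\|_\xi^2=(2\pi)^{-k}\int\frac{|h(\omega)|^2}{W(\xi,\omega)}d\omega+\lambda\|h\|_Q^2 .$$
Let $\mathcal K$ consist of the $u\in\mathcal W$ with $u(\xi,\cdot)\in\mathcal H_\xi$ a.e. and $\|u\|_{\mathcal K}^2=\int\|u(\xi,\cdot)\|_\xi^2d\xi<\infty$. Put
$$\mathcal G=\{\gamma\in L^2(\nu\otimes db;E):T\gamma\in\mathcal K\},\qquad
\|\gamma\|_{\mathcal G}^2=\|\gamma\|_{L^2}^2+\lambda\int\|T\gamma(\xi,\cdot)\|_Q^2d\xi .$$
In the plain regime, regularity gives $\mathcal K=\mathcal W$, so $\mathcal G$ is all of $L^2(\nu\otimes db;E)$.

Call $\gamma$ *classical* if the functions $\gamma^\sharp(A,\cdot)$ are smooth, are supported in one compact subset of $\mathbb R^k\setminus\{0\}$, and satisfy $\int\langle A\rangle^N\|\gamma^\sharp(A,\cdot)\|_{C^N}d\nu<\infty$ for all $N$. Then (1) defines a continuous function of $x$. The integral converges absolutely if $\sigma$ is a function of polynomial growth.

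**Lemma 1** (Fourier expression). *The space $\mathcal G$ is the orthogonal sum $T^*\mathcal K\oplus\ker T$, and $T^*:\mathcal K\to\mathcal G$ is an isometry of Hilbert spaces. For a.e. $\xi$, the functional $L$ is bounded on $\mathcal H_\xi$. Every classical $\gamma\in\mathcal G$ satisfies*
$$\widehat{S[\gamma]}(\xi)=L[T\gamma(\xi,\cdot)]. \tag{3}$$

As in Sonoda et al. (2026a), the Fourier expression defines $S$ on the rest of $\mathcal G$. In the graph regime, $S$ is then bounded into $L^2(\mathbb R^m)$. In the plain regime we identify an output with its a.e. defined spectrum, so polynomial outputs are disregarded, as in the Lizorkin setting of ridgelet analysis.

### 2.3 Ridgelet transform

**Definition 3** (Ridgelet transform relative to $\nu$). For $f\in L^2(\mathbb R^m)$ and an $E$-valued $\rho$, put $h_\rho=|\omega|^{-m}\overline{\rho^\sharp}$. The pair $(f,\rho)$ is *compatible* if $\hat f\otimes h_\rho\in\mathcal K$. In that case put
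$$R[f;\rho]=T^*[\hat f\otimes h_\rho],\qquad (\!(\sigma,\rho)\!)=L[h_\rho].$$

Equation (3) gives the reconstruction formula
$$S[R[f;\rho]]=(\!(\sigma,\rho)\!)f. \tag{4}$$
In the real domain,
$$R[f;\rho](A,b)=\int f(x)\overline{\rho_A(Ax-b)}\,dx,\qquad \rho_A^\sharp(\omega)=\frac{\rho^\sharp(\omega)}{|\omega|^mW(A^\top\omega,\omega)},$$
whenever $f\in L^1$ and $\rho_A\in L^2$. For $k=1$ and $\nu=w\,da$, the denominator is $w(a)$. Thus the Lebesgue density $wR[f;\rho]$ is the usual ridgelet transform, and compatibility forces that transform to vanish where $w=0$. No truncation is involved.

### 2.4 Minimum-norm solution

Let $\ell_\xi\in\mathcal H_\xi$ represent $L$, and put $\kappa(\xi)=\|\ell_\xi\|_\xi^2$. Let $\mathcal F$ be the space of outputs with $\|f\|_{\mathcal F}^2=\int|\hat f|^2\kappa^{-1}d\xi<\infty$.

**Lemma 2.** *The operator $S$ is a contraction of $\mathcal G$ onto $\mathcal F$. For $f\in\mathcal F$, the distribution*
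$$S^\dagger[f]=T^*\big[\hat f(\xi)\,\ell_\xi(\omega)/\kappa(\xi)\big]$$
*solves $S[\gamma]=f$, is orthogonal to $\ker S$, and has norm $\|f\|_{\mathcal F}$.*

In the plain regime, classical distributions are dense, so (3) is the only continuous extension of (1) from them. There $\ell_\xi=(2\pi)^mW(\xi,\cdot)\overline{\sigma^\sharp}$, which gives
$$\kappa(\xi)=(2\pi)^{2m-k}\int|\sigma^\sharp|^2W(\xi,\omega)\,d\omega,\qquad
S^\dagger[f]^\sharp(A,\omega)=(2\pi)^m\,\frac{\hat f(A^\top\omega)}{\kappa(A^\top\omega)}\,\overline{\sigma^\sharp(\omega)} .$$

## 3 Main results

By (4), a compatible pair with $(\!(\sigma,\rho)\!)=0$ produces a ghost. For $k\ge2$ there is a second source. Every function $\sigma(Ax-b)$ is annihilated by the operators of John (1938),
$$J_{pqj}=\partial_{b_p}\partial_{A_{qj}}-\partial_{b_q}\partial_{A_{pj}},\qquad 1\le p<q\le k,\quad 1\le j\le m .$$
Integration by parts shows that the density $J[\phi]=\sum J_{pqj}\phi_{pqj}$ has zero output for all test functions $\phi_{pqj}$. For fully connected networks, these two sources account for every ghost.

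### 3.1 Structure theorem

**Theorem 1** (Structure theorem for any depth and any regular prior). *Let $\nu$ be regular, let $\sigma$ belong to either regime, and let $0<\varepsilon<1$. There is a countable family of compatible pairs $(e_i,\rho_i)$ with $(\!(\sigma,\rho_i)\!)=0$ such that, for every $f\in\mathcal F$, the solutions of $S[\gamma]=f$ in $\mathcal G$ are exactly*
$$\gamma=S^\dagger[f]+\sum_ic_iR[e_i;\rho_i]+\gamma_0,\qquad c\in\ell^2,\quad\gamma_0\in\ker T. \tag{5}$$
*Both $c$ and $\gamma_0$ are uniquely determined by $\gamma$. The three terms are mutually orthogonal, the series converges unconditionally in $\mathcal G$, and*
$$(1-\varepsilon)\|c\|_{\ell^2}\le\Big\|\sum_ic_iR[e_i;\rho_i]\Big\|_{\mathcal G}\le(1+\varepsilon)\|c\|_{\ell^2}. \tag{6}$$
*The space $\ker T$ does not depend on $\sigma$. Moreover:*

1. *If $k=1$, then $\ker T=\{0\}$. If also $\nu=1_U\,da$, one may take $\varepsilon=0$. The null space then has an orthonormal basis of usual ridgelet transforms, each vanishing outside $U\times\mathbb R$.*
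2. *Let $k\ge2$ and $\nu=w\,dA$, where $w$ is positive and continuous on a nonempty convex open set $U$ and zero elsewhere. Then $\ker T$ has an infinite orthonormal basis $\{J[\phi_n]/w\}_n$, where each $\phi_n$ has components in $C_c^\infty(U\times\mathbb R^k;E)$.*

To recover the earlier theorem, take $k=1$, $E=\mathbb C$ and $\nu=da$ in the graph regime. Then $\mathcal G$ is the space $\mathcal G_{s,t}$ of Sonoda et al. (2026a), with the same norm, and our $T\gamma$ is the Fourier transform in $x$ of theirs. All fibers coincide, and our construction returns their product basis $\{R[e_i;\rho_j]\}_{i,j}$ for any orthonormal basis $\{e_i\}$ of $L^2(\mathbb R^m)$. Summing over $j$ gives the single series of the 2021 version.

Even for $k=1$, Theorem 1 does not follow by restricting that result. A ghost supported in $U\times\mathbb R$ has a global expansion, but its terms need not stay in $U\times\mathbb R$, and its coefficients are no longer free.

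For the standard priors, the basis can be made to satisfy the network equation pointwise.

**Corollary 1.** *Suppose that $\nu$ is finite with all moments. Suppose also that $W$ is smooth and positive on an open set $\Omega\subset\mathbb R^m\times(\mathbb R^k\setminus\{0\})$ whose sections are $\Omega_\xi$ for a.e. $\xi$. Then, for $0<\varepsilon<1$, one can choose $\hat e_i\otimes h_{\rho_i}\in C_c^\infty(\Omega;E)$. Each $R[e_i;\rho_i]$ is then classical, and its integral (1) vanishes at every $x$.*

This applies to the standard Gaussian prior and to the uniform prior on a Frobenius ball centered at $0$, at any depth.

### 3.2 Separated bases

The tensor product is replaced by the following lemma. Put
$$\mathcal K_0=\{u\in\mathcal K:L[u(\xi,\cdot)]=0\text{ for a.e. }\xi\}.$$

**Lemma 3** (Separated basis). *For $0<\varepsilon<1$, the space $\mathcal K_0$ has a Riesz basis $\{g_i\otimes h_i\}$ with bounds $1\pm\varepsilon$ as in (6). Here $g_i\in L^2(\mathbb R^m)$, $h_i\in C_c^\infty(\mathbb R^k;E)$, $L[h_i]=0$, and $\operatorname{supp}h_i\subset\Omega_\xi$ whenever $g_i(\xi)\ne0$. If $k=1$ and $\nu=1_U\,da$, the basis can be chosen orthonormal.*

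The proof combines the measurable Gram–Schmidt process (Dixmier, 1981, Part II, Chapter 1) with the basis perturbation argument of Paley and Wiener (1934). We arrange that each fiberwise basis vector takes only countably many values as $\xi$ varies. Its level sets then supply the factors $g_i$.

### 3.3 Ghosts common to all activations

**Lemma 4.** *Under the assumptions of Theorem 1(2), $\ker T$ is the closure of $\{J[\phi]/w:\phi_{pqj}\in C_c^\infty(U\times\mathbb R^k;E)\}$.*

John's equations are the classical range conditions for plane transforms (John, 1938; Gonzalez, 1991). Le et al. (2026) use parameter differential equations to produce null measures of mixture models. Lemma 4 adapts these ideas to identify exactly what the ridgelet series misses.

## 4 Ghosts in domains with bounded weights

Theorem 1 assumes a regular prior and leaves the bias free. For domains with bounded weights, neither condition can be dropped.

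Let $k=1$, $E=\mathbb C$ and $\nu=1_{\{|a|<M\}}da$, in the plain regime. For a measurable set $\mathcal V\subset\{|a|<M\}\times\mathbb R$, let $N_\sigma(\mathcal V)$ be the space of ghosts that vanish a.e. outside $\mathcal V$. Call a measurable set $U\subset\mathbb R^m$ *radially open* if it meets every line through $0$ in a relatively open set.

**Theorem 2** (Classification of parameter domains). *The following are equivalent.*

1. *For every $\sigma$ in the plain regime, $N_\sigma(\mathcal V)$ has an orthonormal basis of ridgelet transforms.*
2. *$N_{\mathrm{ReLU}}(\mathcal V)$ is the closed span of the ridgelet transforms it contains.*
3. *Up to a null set, $\mathcal V=U\times\mathbb R$ with $U$ radially open.*

In particular, the proof shows that a bounded $\mathcal V$ of positive measure supports nonzero ReLU ghosts but no nonzero ridgelet transform.

## 5 Ghosts with localized biases

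Although the bias cannot be bounded, ghosts can decay quickly in it. Let $E=\mathbb C$, and let $V:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Call a complex measure $\mu$ on $\mathbb R^{k\times m}\times\mathbb R^k$ *$V$-localized* if $A$ is bounded on its support and
$$\int\langle b\rangle e^{V(|b|)}d|\mu|<\infty .$$
We identify a Lebesgue density with its measure.

Let $\mathcal U_k$ be the complete metric space of real uniformly continuous functions on $\mathbb R^k$, with distance $\min(1,\|\sigma-\sigma'\|_\infty)$. These functions grow at most linearly. Hence they belong to the graph regime, and $S_\sigma[\mu](x)=\int\sigma(Ax-b)\,d\mu$ converges absolutely for $V$-localized $\mu$.

**Theorem 3** (Sharp localization). *Put $I(V)=\int_1^\infty V(r)r^{-2}dr$.*

1. *Suppose $I(V)<\infty$. Let $k=1$ and $\nu=1_U\,da$, with $U$ nonempty, bounded, convex and open. In either regime and for $0<\varepsilon<1$, the family in Theorem 1 is infinite and can be chosen so that every $R[e_i;\rho_i]$ is classical and $V$-localized.*
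2. *Suppose $I(V)=\infty$, and let $k\ge1$. There is a dense $G_\delta$ set of $\sigma\in\mathcal U_k$ such that, for every $m$, each $V$-localized $\mu$ with $S_\sigma[\mu]\equiv0$ has the following properties. If $k=1$, then $\mu$ is concentrated on $\{a=0\}$. If $\mu$ has a Lebesgue density, then $S_{\sigma'}[\mu]\equiv0$ for all $\sigma'\in\mathcal U_k$.*

Thus, for one hidden layer and bounded weights, every activation in $\mathcal U_1$ has a basis of ghosts with bias decay $e^{-|b|/\log^2|b|}$. A generic one has no nonzero ghost density with decay $e^{-|b|/\log|b|}$.

The integral $I(V)$ and the products of sinc functions used in the proof come from Ingham (1934), Paley and Wiener (1934) and Levinson (1940). Part (2) balances the decay of a function against that of its spectrum, in the spirit of Hirschman (1950). For finite networks, identifiability after a small change of the activation was proved by Vlačić and Bölcskei (2019).

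## 6 Discussion

**Lazy solutions.** By (5), the solution closest to an initial distribution $\gamma_{\rm init}$ is $S^\dagger[f]+(I-S^\dagger S)[\gamma_{\rm init}]$. This extends the description of lazy learning in Sonoda et al. (2021a) to constrained and deep models. The retained part now includes a component in $\ker T$, which no change of activation can make visible.

**Scope.** Our deep model superposes deep networks linearly. We do not treat compositions of integral layers, whose solution sets are nonlinear. Outputs are observed on all of $\mathbb R^m$, and atomic priors are not regular. The bases come from an orthogonalization procedure and are not in closed form. We do not know whether $\varepsilon=0$ is possible for every regular prior.

## A Theoretical details and proofs

We use one elementary fact twice.

**(F)** Let $L$ be a continuous linear or antilinear functional and $D$ a linear subspace. If $h\in\overline D$ and $L[h]=0$, then $h\in\overline{D\cap\ker L}$.

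This is clear if $L$ vanishes on $D$. Otherwise fix $h_0\in D$ with $L[h_0]=1$. If $h_n\to h$ with $h_n\in D$, subtract from $h_n$ the multiple of $h_0$ that puts it in $\ker L$. These multiples tend to zero.

### A.1 Lemma 1

*Proof.* The operator $\langle\partial\rangle^{-t}$ is convolution with a finite measure having exponential tails. It is therefore bounded on polynomially weighted $L^2$, and $Q$ embeds continuously in $L^2_{\rm loc}$. Hence each $\mathcal H_\xi$ is a Hilbert space of functions. By passing to subsequences that converge for a.e. $\xi$, we see that $\mathcal K$ is closed in $\mathcal W\cap L^2(\mathbb R^m;Q)$ in the graph regime. In the plain regime, $d\omega/W$ is a Radon measure on $\Omega_\xi$. Test functions are dense in its $L^2$ space, so $\mathcal K=\mathcal W$.

Since $TT^*=I$, every $\gamma\in\mathcal G$ equals $T^*T\gamma+\gamma_0$ with $T\gamma_0=0$, and
$$\|\gamma\|_{\mathcal G}^2=\|T\gamma\|_{\mathcal K}^2+\|\gamma_0\|_{L^2}^2 .$$
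This proves the decomposition.

Boundedness of $L$ follows from the Cauchy–Schwarz inequality. In the plain regime apply it to $(hW^{-1/2})\cdot(W^{1/2}\sigma^\sharp)$. In the graph regime apply it to
$$\int h\cdot\sigma^\sharp=\int\big(\langle\omega\rangle^{-s}\langle\partial\rangle^th\big)\cdot\big(\langle\omega\rangle^s\langle\partial\rangle^{-t}\sigma^\sharp\big).$$

Let $\gamma$ be classical. Fourier inversion for the convolution in $b$ gives $S[\gamma](x)=(2\pi)^{-m}L[\Gamma(x,\cdot)]$, where
$$\Gamma(x,\omega)=\int\gamma^\sharp(A,\omega)e^{i\omega\cdot Ax}\,d\nu=\int T\gamma(\xi,\omega)e^{i\xi\cdot x}d\xi .$$
The first integral converges in every $C^N$ norm in $\omega$, which justifies taking $L$ outside it. The second equality holds for a.e. $\omega$, by the description of $T\gamma$ as an image density.

It remains to exchange $L$ with the inverse Fourier transform in $\xi$. In the graph regime this is allowed because $T\gamma\in L^2(\mathbb R^m;Q)$ and $L\in Q^*$. In the plain regime Fubini's theorem applies, because $\int|T\gamma(\xi,\omega)|d\xi\le\int|\gamma^\sharp(A,\omega)|d\nu$ is bounded and compactly supported away from $\omega=0$. ∎

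### A.2 Lemma 3

*Proof.* Discard the null set of $\xi$ on which $L$ is not bounded, and put $N_\xi=\mathcal H_\xi\cap\ker L$.

**Step 1: one countable family for all fibers.** Let $K$ range over the finite unions of compact rational boxes in $\mathbb R^k$, and put $\Xi_K=\{\xi:K\subset\Omega_\xi\}$. This set is measurable. Indeed, $\xi\in\Xi_K$ exactly when $\int_{K'}W(\xi,\omega)^{-1}d\omega<\infty$ for some such union $K'$ containing $K$ in its interior.

For each $K$ with $\Xi_K\neq\emptyset$, consider the smooth $E$-valued functions supported in $K$ and annihilated by $L$. Choose a countable subset that is dense in the $C^\infty$ topology. Enumerate all resulting pairs as $(h_j,K_j)_{j\ge1}$, and put $v_j(\xi)=1_{\Xi_{K_j}}(\xi)h_j$.

The set $\{v_j(\xi)\}_j$ is dense in $N_\xi$. By (F), it suffices to approximate a function in $C_c^\infty(\Omega_\xi;E)\cap\ker L$. Such a function is supported in some $K\subset\Omega_\xi$. For functions supported in $K$, convergence in $C^\infty$ implies convergence in $\|\cdot\|_\xi$.

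**Step 2: orthogonalization.** Apply Gram–Schmidt to $v_1(\xi),v_2(\xi),\dots$ in $\mathcal H_\xi$, returning $0$ whenever a vector depends on its predecessors. Call the results $u_n(\xi)$. Each is a linear combination of $v_1(\xi),\dots,v_n(\xi)$ with measurable coefficients. The nonzero $u_n(\xi)$ form an orthonormal basis of $N_\xi$.

Put $B_n=\{\xi:u_n(\xi)\ne0\}$. Parseval's identity in each fiber, integrated over $\xi$, shows that
$$F:\bigoplus_nL^2(B_n)\to\mathcal K_0,\qquad F[(g_n)](\xi)=\sum_ng_n(\xi)u_n(\xi),$$
is unitary. Its inverse is given by $g_n(\xi)=\langle u(\xi,\cdot),u_n(\xi)\rangle_\xi$.

**Step 3: separation of variables.** For $\xi\in B_n$, let $j(n,\xi)$ be the least $j$ with
$$\|u_n(\xi)-v_j(\xi)\|_\xi<\varepsilon2^{-n}.$$
It exists by Step 1 and is measurable in $\xi$. The chosen $v_j(\xi)$ is nonzero, so it equals $h_j$ and $K_j\subset\Omega_\xi$. Define
$$\tilde F[(g_n)](\xi)=\sum_ng_n(\xi)h_{j(n,\xi)} .$$
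In each fiber,
$$\|(\tilde F-F)[(g_n)](\xi)\|_\xi\le\varepsilon\sum_n2^{-n}|g_n(\xi)|\le\varepsilon\Big(\sum_n|g_n(\xi)|^2\Big)^{1/2}.$$
Thus $\tilde F$ maps into $\mathcal K_0$ and $\|\tilde F-F\|\le\varepsilon<1$. By the Neumann series, $\tilde F$ is an isomorphism onto $\mathcal K_0$ with bounds $1\pm\varepsilon$.

Partition $B_n$ into the sets $B_{nj}=\{\xi:j(n,\xi)=j\}$, and choose an orthonormal basis $\{g_{njl}\}_l$ of each $L^2(B_{nj})$. Together these form an orthonormal basis of the domain of $\tilde F$. Their images are the products $g_{njl}\otimes h_j$, which are the required basis.

**Step 4: the orthonormal case.** If $k=1$ and $\nu=1_U\,da$, then $W(\xi,\omega)=|\omega|^{-m}$ a.e. on $\Omega_\xi$. The inner product of two test functions is therefore the same in all fibers containing their supports. Hence $u_n(\xi)$ depends only on which of $\Xi_{K_1},\dots,\Xi_{K_n}$ contain $\xi$, and it takes finitely many values. Partition $B_n$ by these values and use $F$ in place of $\tilde F$. ∎

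### A.3 Lemma 2

*Proof.* Steps 1 and 2 above, without the constraint $L=0$, give measurable orthonormal bases $\{\tilde u_n(\xi)\}$ of the spaces $\mathcal H_\xi$, padded with zeros. So $\ell_\xi=\sum_n\overline{L[\tilde u_n(\xi)]}\,\tilde u_n(\xi)$ and $\kappa$ are measurable.

By (3), $|\widehat{S[\gamma]}(\xi)|^2\le\kappa(\xi)\|T\gamma(\xi,\cdot)\|_\xi^2$. Hence $S$ is a contraction into $\mathcal F$. For $f\in\mathcal F$, the function $u=\hat f\ell/\kappa$ has $\|u\|_{\mathcal K}=\|f\|_{\mathcal F}$ and $L[u(\xi,\cdot)]=\hat f(\xi)$. It is orthogonal to $\mathcal K_0$ in each fiber. Lemma 1 gives
$$\ker S=T^*\mathcal K_0\oplus\ker T, \tag{7}$$
so $T^*u$ is orthogonal to $\ker S$. ∎

### A.4 Lemma 4

*Proof.* Since $1/w$ is locally bounded on $U$, each $J[\phi]/w$ lies in $L^2(\nu\otimes db;E)$. An element $\gamma$ of that space is orthogonal to all of them exactly when $J_{pqj}\gamma=0$ on $U\times\mathbb R^k$ in the sense of distributions, for all $p,q,j$.

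Take the Fourier transform in $b$, and test in $A$ against a countable dense family. The equations become
$$(\omega_p\partial_{A_{qj}}-\omega_q\partial_{A_{pj}})\gamma^\sharp(\cdot,\omega)=0\quad\text{on }U,\quad\text{for a.e. }\omega .$$
For $\omega\ne0$, these constant vector fields span the kernel of $A\mapsto A^\top\omega$. Since $U$ is convex, its intersections with the fibers of this map are connected. The equations therefore hold exactly when $\gamma^\sharp(\cdot,\omega)$ agrees a.e. with a function $v(A^\top\omega,\omega)$. Here $v$ is jointly measurable, being the $w$-average of $\gamma^\sharp$ over a fiber.

By (2), this says that $\gamma=T^*[Wv]$ lies in $T^*\mathcal W$. Taking orthogonal complements proves the lemma. ∎

### A.5 Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take the basis of Lemma 3, and define $\hat e_i=g_i$ and $\rho_i^\sharp=|\omega|^m\overline{h_i}$. These pairs are compatible, and $(\!(\sigma,\rho_i)\!)=L[h_i]=0$. Since $T^*$ is an isometry, $\{R[e_i;\rho_i]\}$ is a Riesz basis of $T^*\mathcal K_0$ satisfying (6). Lemma 2 and (7) now give (5), with uniqueness and orthogonality.

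If $k=1$, then $\Phi$ is a bijection of $\{\omega\ne0\}$, so $T^*$ is onto and $\ker T=\{0\}$. The orthonormal case is the last assertion of Lemma 3.

In case (2), the functions $J[\phi]/w$ form a dense linear subspace of the separable space $\ker T$. Gram–Schmidt yields an orthonormal basis inside this subspace. The basis is infinite, because there are infinitely many nonzero $J[\phi]$ with disjoint supports. ∎

*Proof of Corollary 1.* Start from Lemma 3 with $\varepsilon/2$. By the Neumann series again, we may replace the $i$-th basis element by any element of $\mathcal K_0$ within distance $\varepsilon2^{-i-1}$ of it.

The set $O_i=\{\xi:\{\xi\}\times\operatorname{supp}h_i\subset\Omega\}$ is open, $g_i$ vanishes a.e. outside it, and $\|h_i\|_\xi$ is continuous on it. So we can approximate $g_i$ in $L^2(O_i,\|h_i\|_\xi^2d\xi)$ by some $\hat e_i\in C_c^\infty(O_i)$.

Then $(\hat e_i\otimes h_i)/W\in C_c^\infty(\Omega;E)$. By (2), $\|R[e_i;\rho_i]^\sharp(A,\cdot)\|_{C^N}\le C_{i,N}\langle A\rangle^N$, so the transform is classical. Its output is continuous, and it vanishes by Lemma 1. ∎

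### A.6 Theorem 2

*Proof.* If (3) holds, then $\{\omega\ne0:\xi/\omega\in U\}$ is open for every $\xi\ne0$. Hence $1_U\,da$ is regular, and Theorem 1(1) gives (1). Clearly (1) implies (2). Assume (2).

**Supports of ridgelet transforms.** Let $\gamma\in N_{\rm ReLU}(\mathcal V)$ be a nonzero ridgelet transform. Then $\gamma^\sharp(a,\omega)=g(\omega a)h(\omega)$ for Borel functions $g$ and $h$. Put $P_1=\{g\ne0\}$ and $P_2=\{h\ne0\}$. For a.e. $(\xi,\omega)\in P_1\times P_2$ we have $|\xi|\le M|\omega|$. By Fubini's theorem, $P_1$ is bounded after removal of a null set.

Thus $\gamma(a,\cdot)$ is band-limited, and hence real analytic, for a.e. $a$. It is either zero or nonzero almost everywhere. Up to a null set, therefore, $\{\gamma\ne0\}=U_\gamma\times\mathbb R$, where
$$U_\gamma=\{a\ne0:\chi(a)>0\},\qquad\chi(a)=\int1_{P_1}(\omega a)1_{P_2}(\omega)e^{-\omega^2}d\omega .$$
For $r\ne0$,
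$$\chi(ra)=\int1_{P_1}(ya)\,1_{P_2}(y/r)e^{-y^2/r^2}|r|^{-1}dy .$$
This is continuous in $r$, because dilation is continuous in $L^1(\mathbb R)$. So $U_\gamma$ is radially open.

By (2) and separability, countably many such $\gamma$ span a dense subspace of $N_{\rm ReLU}(\mathcal V)$. Let $U$ be the union of their sets $U_\gamma$. Then $U$ is radially open, $U\times\mathbb R\subset\mathcal V$ up to a null set, and every element of $N_{\rm ReLU}(\mathcal V)$ vanishes a.e. outside $U\times\mathbb R$.

**Every set of positive measure supports a ReLU ghost.** Suppose that $\mathcal V\setminus(U\times\mathbb R)$ contains a bounded Borel set $D$ of positive measure. In polar coordinates on $\mathbb R^{m+1}$, put
$$\gamma(r\theta)=1_D(r\theta)\,(r-c(\theta)),\qquad r>0 .$$
Here $c(\theta)$ is the mean of $r$ with respect to $1_D(r\theta)r^{m+1}dr$, or $0$ if that measure vanishes. Then $\gamma$ is bounded and nonzero a.e. on $D$, and $\int_{\mathbb R}\gamma(rv)|r|^{m+1}dr=0$ for every $v\ne0$.

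For ReLU, $\sigma^\sharp=-\omega^{-2}$ off the origin. For $\xi\neq0$, substitute $\omega=1/r$ and $b=r\beta$ in (3):
$$-(2\pi)^{1-m}\widehat{S[\gamma]}(\xi)=\iint\gamma(\xi/\omega,b)e^{-i\omega b}|\omega|^{-m-2}db\,d\omega
=\int e^{-i\beta}\int\gamma(r\xi,r\beta)|r|^{m+1}dr\,d\beta=0 .$$
The integrals converge absolutely, since $b$ is bounded and $|\omega|\ge|\xi|/M$ on the support. So $\gamma$ is a nonzero element of $N_{\rm ReLU}(\mathcal V)$ carried by the complement of $U\times\mathbb R$. This contradiction proves (3). ∎

### A.7 Theorem 3

We may assume that $V$ is unbounded, by adding $\sqrt r$ to it in part (1). For $n\ge1$ put
$$t_n=\min\{r:\min(V(r),r)\ge n\}.$$
This sequence is nondecreasing, $t_n\ge n$, and
$$\sum_nt_n^{-1}=\int_1^\infty\lfloor\min(V(r),r)\rfloor\,r^{-2}dr .$$
If $V(r_0)>r_0$ for arbitrarily large $r_0$, the intervals $[r_0,2r_0]$ make both this integral and $I(V)$ diverge. Otherwise $\min(V(r),r)=V(r)$ for large $r$. In both cases, $\sum t_n^{-1}<\infty$ if and only if $I(V)<\infty$.

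Let $Z_j$ be independent and uniform on $[-1,1]^d$. The series $\sum_{j\ge j_0}3Z_j/t_j$ converges almost surely, because $\sum t_j^{-2}<\infty$. Its characteristic function is
$$\tau_{j_0}(z)=\prod_{p=1}^d\prod_{j\ge j_0}\frac{\sin(3z_p/t_j)}{3z_p/t_j},$$
and it satisfies
$$|\tau_{j_0}(z)|\le3^{\,j_0-1-n}\quad\text{if }|z|_\infty\ge t_n. \tag{8}$$

**Proof of (1).** Let $|a|\le M$ on $U$, and put $\Omega=\{(\xi,\omega):\omega\ne0,\ \xi/\omega\in U\}$. For $\xi\ne0$, its section consists of at most two open intervals with disjoint closures, bounded away from $0$. The section therefore equals $\Omega_\xi$, and Corollary 1 applies. The basis is infinite, since $N_\xi\ne\{0\}$ for a.e. $\xi\in U$. By the perturbation argument in A.5, it suffices to approximate each smooth basis element by a $V$-localized one of the same form.

Since $\sum t_j^{-1}<\infty$, the law of $N\sum_{j\ge j_0}3Z_j/t_j$ has support shrinking to $0$ as $j_0\to\infty$, for each fixed $N$. By (8), its Fourier transform is $O(e^{-V(N|z|_\infty)})$. Convolve $\hat e_i$ and $\rho_i^\sharp$ with such laws, taking $d=m$ and $d=1$ and $N$ large. This gives approximations $\hat e$ and $\rho^\sharp$ in $C^\infty$, with product supported in a fixed compact subset of $\Omega$, such that
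$$|e(x)|\le C\langle x\rangle^{-m-4}e^{-V(2M|x|)},\qquad|\rho(z)|\le C\langle z\rangle^{-3}e^{-V(2|z|)} .$$
The functions $\rho$ with these support and decay properties form a linear space. By (F), we may also require $(\!(\sigma,\rho)\!)=0$.

For $|a|\le M$, either $|x|\ge|b|/(2M)$ or $|a\cdot x-b|\ge|b|/2$. Splitting the ridgelet integral accordingly gives $|R[e;\rho](a,b)|\le C\langle b\rangle^{-3}e^{-V(|b|)}$. This proves (1). ∎

Part (2) needs two lemmas. The first is a special case of Beurling's (1961) quasi-analyticity theorem, and we include a proof.

**Lemma 5.** *Let $X_n>0$ be nondecreasing with $\sum X_n^{-1}=\infty$. Let $\varphi_n$ be entire with $|\varphi_n(\zeta)|\le e^{X_n|\operatorname{Im}\zeta|}$, and suppose $|\varphi-\varphi_n|\le e^{-n}$ on $[\alpha,\infty)$. If $\varphi$ vanishes near $+\infty$, then it vanishes on $[\alpha,\infty)$.*

*Proof.* The function $\varphi$ is continuous on $[\alpha,\infty)$. Let $\beta_j$ be the least $\beta\ge\alpha$ such that $|\varphi|\le e^{-2^j}$ on $[\beta,\infty)$. This sequence is nondecreasing and bounded. Suppose $\varphi\not\equiv0$, so that $\beta_j>\alpha$ for large $j$.

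Put $n=2^j$. On the disc of radius $n/X_n$ about $\beta_j$ we have $|\varphi_n|\le e^n$. On its right-hand radius we have $|\varphi_n|\le2e^{-n}$. In a disc slit along a radius, the harmonic measure of the slit tends to $1$ at the center. It is therefore at least $7/8$ within distance $cn/X_n$ of $\beta_j$, for an absolute constant $c>0$. The two-constants theorem gives $|\varphi_n|\le2e^{-3n/4}$ there.

For large $j$ it follows that $|\varphi|\le3e^{-3n/4}\le e^{-n/2}$ on $[\max(\alpha,\beta_j-cn/X_n),\infty)$. Since $\beta_{j-1}>\alpha$, we get $\beta_j-\beta_{j-1}\ge c2^j/X_{2^j}$. The sum of the right side diverges by Cauchy condensation, which contradicts the boundedness of $(\beta_j)$. ∎

From now on $I(V)=\infty$. Take $d=k$, $Z=\sum_{j\ge1}3Z_j/t_j$ and $\tau=\tau_1\in\mathcal U_k$. Put $s_n=6+3\sum_{j\le n}t_j^{-1}$. Since $\sum_{j>n}t_j^{-2}\le1/n$, Hoeffding's inequality gives
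$$\mathbb P(|Z|_\infty>s_n)\le2ke^{-2n}. \tag{9}$$
Since $s_n\to\infty$ and $s_n-s_{n-1}=3/t_n$, the Abel–Dini theorem gives
$$\sum_n(t_ns_n)^{-1}=\infty. \tag{10}$$
Finally, $Z$ has full support. The supports of its partial sums exhaust $\mathbb R^k$, and the independent remainders tend to $0$ in probability.

**Lemma 6.** *Let $\mu$ be $V$-localized, $x\in\mathbb R^m$ and $c\in\mathbb R^k$. If the function*
$$F(y)=\int\tau(yAx-b-c)\,d\mu,\qquad y\in\mathbb R,$$
*has compactly supported Fourier transform, then it is constant.*

*Proof.* Fix $\delta>0$ and put $X_n=ks_n(2t_n+|c|)/\delta$. By (10), $\sum X_n^{-1}=\infty$. For each $n$, split the parameter space into three parts.

- On $\{|b|\ge t_n\}$, the mass of $|\mu|$ is $O(e^{-n})$, because $V(t_n)\ge n$.
- On $\{|b|<t_n,\ |Ax|_1\le\delta/s_n\}$, replace $\tau(z)=\mathbb E[e^{iz\cdot Z}]$ by $\mathbb E[e^{iz\cdot Z}1_{|Z|_\infty\le s_n}]$. By (9), the error is $O(e^{-n})$. The resulting contribution $G_n$ is bounded and has spectrum in $[-\delta,\delta]$.
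- On the remainder, $|yAx-b-c|_\infty\ge t_n$ whenever $|y|\ge X_n$. By (8), setting this contribution to zero outside $[-X_n,X_n]$ costs $O(e^{-n})$. Call the result $F_n$.

Thus $\|F-F_n-G_n\|_\infty\le Ce^{-n}$ and $\|F_n\|_\infty\le C$, with $C$ independent of $n$.

Let $\psi$ be a Schwartz function with spectrum in $[-\delta,\delta]$. Put $\varphi=\widehat{\psi F}$ and $\varphi_n=\widehat{\psi F_n}$. The transform of $\psi G_n$ vanishes on $[2\delta,\infty)$. After division by a constant, $\varphi$ and $\varphi_n$ therefore satisfy Lemma 5 with $\alpha=2\delta$. Hence $\hat\psi*\hat F=0$ on $[2\delta,\infty)$.

Let $\hat\psi$ run through an approximate identity, and then let $\delta\to0$. This gives $\hat F=0$ on $(0,\infty)$. Replacing $x$ by $-x$ treats $(-\infty,0)$. So $F$ is a bounded polynomial, hence constant. ∎

**Proof of (2).** Fix $m$ and $M$. Let $Y$ be the Banach space of continuous functions $g$ on $\{|A|\le M\}\times\mathbb R^k$ such that $g/(\langle b\rangle e^{V(|b|)})$ vanishes at infinity, with the corresponding supremum norm. Its dual consists of the $V$-localized measures on that set. For $\sigma\in\mathcal U_k$, let $Y_\sigma\subset Y$ be the closed span of the functions $\sigma(Ax'-b)$, $x'\in\mathbb R^m$. Put
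$$g_{x,c}(A,b)=\tau(Ax-b-c)-\tau(-b-c),\qquad O_{x,c,n}=\{\sigma:\operatorname{dist}(g_{x,c},Y_\sigma)<1/n\}.$$

Each $O_{x,c,n}$ is open, since membership is witnessed by a finite linear combination, which depends continuously on $\sigma$.

Each $O_{x,c,n}$ is also dense. Convolution with a real band-limited Schwartz approximate identity shows that functions $\sigma_0$ with compact spectrum are dense in $\mathcal U_k$. For such a $\sigma_0$ and any $\delta>0$, put $\sigma=\sigma_0+\delta\tau(\cdot-c)$. If $\mu\in Y^*$ annihilates $Y_\sigma$, then
$$\int\tau(yAx-b-c)\,d\mu=-\delta^{-1}\int\sigma_0(yAx-b)\,d\mu\qquad(y\in\mathbb R).$$
The right side has compact spectrum in $y$, because $Ax$ is bounded. By Lemma 6 the left side is constant, so $\mu$ annihilates $g_{x,c}$. The Hahn–Banach theorem gives $g_{x,c}\in Y_\sigma$, and density follows on letting $\delta\to0$.

Intersect these sets over all positive integers $m,M,n$ and all rational $x,c$. By Baire's theorem the intersection is a dense $G_\delta$. Let $\sigma$ belong to it, and let $\mu$ be $V$-localized with $S_\sigma[\mu]\equiv0$. Denote by $\mu_x$ the image of $\mu$ under $(A,b)\mapsto Ax-b$. Then
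$$0=\int\tau(z-c)\,d(\mu_x-\mu_0)(z)=\mathbb E\Big[e^{-ic\cdot Z}\int e^{iz\cdot Z}d(\mu_x-\mu_0)(z)\Big]$$
for rational $x,c$, and by continuity for all $x,c$. By uniqueness of Fourier transforms of measures, the inner integral vanishes almost surely. It is continuous in $Z$, and $Z$ has full support. Consequently
$$\int e^{i\omega\cdot(Ax-b)}d\mu\quad\text{is independent of }x,\text{ for every }\omega\in\mathbb R^k. \tag{11}$$

If $k=1$, then (11) and continuity show that the Fourier transform of $\mu$ does not depend on the variable dual to $a$. So $\mu$ is concentrated on $\{a=0\}$.

If $\mu$ has a density, let $|x|\to\infty$ in (11) with $\omega\ne0$. The Riemann–Lebesgue lemma shows that the integral is zero. Hence $\mu_x=0$ for every $x$, and $S_{\sigma'}[\mu](x)=\int\sigma'\,d\mu_x=0$ for every $\sigma'\in\mathcal U_k$. ∎
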